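# Double Robustness and Its Limits in Graphical Models of Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which graphical models of missing data admit doubly robust estimation. The target law is unrestricted, and the missingness mechanism factorizes over a directed acyclic graph. Merge each variable with its missingness indicator. Doubly robust estimation of all means is possible exactly when the merged graph is acyclic. A cycle rules out doubly robust estimating functions for every outcome model that is variation independent of the mechanism. When the outcome model is the target law, it rules out uniformly consistent doubly robust estimators of any form. More generally, the sets of inverse weights whose correctness suffices to protect all the others are the feedback vertex sets of an explicit graph.

We then determine what cycles cost. For every model identified by the intervention trees of Guo and Nabi (2026), we construct a debiased estimator that permits machine learning, and prove that it is minimax rate optimal whenever the trees require an intervention. When no edges join the indicators, the unavoidable bias from propensity error $\varepsilon$ is of order $\varepsilon^2$ if the shortest cycle has length two or three. It is of order $\varepsilon^3$ for every greater length.

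*Keywords:* Missing not at random, missing data DAGs, inverse probability weighting, influence functions, minimax lower bounds.

## 1 Introduction

Analyses of incomplete data rest on working models that may be wrong. When data are missing at random (MAR), augmented inverse probability weighting offers a safeguard: it is consistent if either the model for the missingness mechanism or the model for the outcomes is correct (Robins et al., 1994; van der Laan and Robins, 2003; Bang and Robins, 2005). This property, double robustness, also lets an accurate outcome model compensate for slowly converging propensity scores (Chernozhukov et al., 2018).

For data missing not at random (MNAR), missing data directed acyclic graphs (mDAGs) supply a large family of identified models (Mohan et al., 2013; Bhattacharya et al., 2019; Nabi et al., 2020). Guo and Nabi (2026) turned this identification theory into a general estimation method. Their algorithm builds a tree of interventions for each propensity score and fits the scores by recursive weighting. Its guarantees require every parametric model in the recursion to be correct. They leave flexible estimation with inference based on influence functions as an open direction.

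It has been unclear how much robustness such an extension could have. Known doubly robust MNAR estimators typically require an odds ratio to be correctly specified (Miao and Tchetgen Tchetgen, 2016; Malinsky et al., 2022), or concern models that are not mDAGs (Tchetgen Tchetgen et al., 2018). Robins and Rotnitzky (2001) and Ying (2024) give general conditions in terms of tangent spaces for a fixed parameterization. Failure under one parameterization is not conclusive, since another can restore double robustness (Chen, 2007). Sharp lower bounds for estimation from black-box nuisance fits are known for several classes of regression functionals (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). Those bounds do not describe how the risk depends on a missingness graph.

Our main result characterizes double robustness for all mDAGs. It is available precisely in subgraphs of the block-conditional MAR graph of Zhou et al. (2010), and no variation independent reparameterization enlarges this class. For every other graph we find exactly which sets of weights must be correct. We also give the debiased version of the tree-based estimator, and matching minimax bounds for several classes of graphs. In every identified graph where the trees require an intervention, the familiar $n^{-1/4}$ condition on the propensity scores is necessary in the worst case, unless the target law is already known to root-$n$ accuracy.

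Section 2 fixes notation, and Section 3 introduces the graphs and perturbations behind our results. Section 4 characterizes double robustness. Section 5 gives the estimator and the minimax rates. Section 6 discusses their scope. Proofs are in the appendix.

## 2 Problem Setup and Notation

Let $X=(X_1,\dots,X_K)$ have missingness indicators $R=(R_1,\dots,R_K)$, and let $V$ be fully observed covariates. We observe $n$ independent copies of $O=(V,X^*,R)$, where $X_k^*=X_k$ if $R_k=1$ and $X_k^*=\text{?}$ otherwise. The *target law* $p$ of $(V,X)$ is unrestricted. State spaces are standard Borel, and a property of a graph is required to hold for all of them. The parameter of interest is $\theta(p)=E_pM(V,X)$, where $|M|\le1$.

An mDAG $\mathcal G$ assigns each $R_k$ parents $\operatorname{pa}(R_k)$ among $V$, $X$ and $R$, with no directed cycles. We take $V$ to be a parent of every indicator. The mechanism factorizes over $\mathcal G$, with propensity scores
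$$\pi_k=P(R_k=1\mid \operatorname{pa}(R_k))\in[\sigma,1-\sigma]$$
for a fixed $\sigma\in(0,1/8]$. The *weight* $w_k(V,X)$ is $\pi_k$ evaluated with all its indicator parents equal to one.

We identify sets of indicators with subsets of $[K]=\{1,\dots,K\}$. We write $X_A$ for a subvector, and use the products $R_A=\prod_{k\in A}R_k$ and $w_A=\prod_{k\in A}w_k$. The sets $\operatorname{an}(A)$ and $\operatorname{de}(A)$ are the ancestors and descendants of $A$ among the indicators, including $A$. If $A=\operatorname{an}(A)$, then
$$E(R_A\mid V,X)=w_A. \tag{1}$$
Following Guo and Nabi, put $\mathcal S_k^x=\{j:X_j\in\operatorname{pa}(R_k)\}$, and call $\mathcal S_k^x\cap\operatorname{de}(k)$ the *problematic set* of $R_k$. Their algorithm intervenes exactly when this set is nonempty. Also put $\mathcal S^x_A=\bigcup_{k\in A}\mathcal S^x_k$ and $Y_k=2R_k-1$.

Hats denote working values. Constants in $\lesssim$ and $\asymp$ depend only on $\mathcal G$ and $\sigma$.

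**Definition 1.** An *outcome parameter* is any map $\eta(p,\pi)$ that is variation independent of the mechanism in the following sense. For every $\hat p$, $\hat\pi$ and $\pi$, some $p$ with the same null sets as $\hat p$ satisfies $\eta(p,\pi)=\eta(\hat p,\hat\pi)$.

The mean $\theta$ has *doubly robust estimating functions* for $\eta$ if, for every $(\hat p,\hat\pi)$, some bounded $\varphi(O)$ satisfies
$$E_{p,\pi}\,\varphi(O)=\theta(p)\quad\text{whenever}\quad \pi=\hat\pi\ \text{ or }\ \eta(p,\pi)=\eta(\hat p,\hat\pi).$$

The target law is an outcome parameter. So are the law of the complete cases and any function of either law. We impose no continuity on $\eta$. Variation independence ensures that getting $\eta$ right does not already require getting part of $\pi$ right.

## 3 Building Blocks for Robust Estimation

### 3.1 Two derived graphs

The *collapsed graph* $\mathcal G^\circ$ has vertex set $[K]$, with $j\to k$ when $X_j$ or $R_j$ is a parent of $R_k$. Loops count as cycles. This graph is acyclic exactly when the variables can be ordered so that each $R_k$ depends only on $V$ and on earlier variables and indicators. That is the block-conditional MAR condition.

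For $T\subseteq[K]$, let $\mathcal G_T^\circ$ be the collapsed graph obtained after deleting from $\mathcal G$ all edges $X_j\to R_t$ with $t\in T$.

The *selection graph* $\mathcal H$ has $j\to k$ when $\operatorname{de}(j)\cap\mathcal S_k^x\ne\emptyset$. It has a loop at $k$ exactly when $R_k$ has a nonempty problematic set. The graphs are related by
$$\mathcal G_T^\circ\text{ is acyclic}\iff T\text{ meets every cycle of }\mathcal H. \tag{2}$$
Indeed, a cycle of $\mathcal G_T^\circ$ must use edges of the form $X_j\to R_k$, and their successive targets form a cycle of $\mathcal H$ avoiding $T$. Conversely, such a cycle of $\mathcal H$ expands to a closed walk in $\mathcal G^\circ_T$.

### 3.2 Masking

Errors in different propensity scores can oscillate together in $V$. In a finite sample they then act as a hidden common cause of the indicators, which can imitate a change in the target law.

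**Example 1 (A cycle of length two).** Let $X_2\to R_1$ and $X_1\to R_2$, with $X_1,X_2$ independent fair signs. Put
$$\pi_1=\{1+t\omega(V)X_2\}/2,\qquad \pi_2=\{1+t\omega(V)X_1\}/2,$$
where $\omega(V)$ is a rapidly varying sign. Averaging over this sign gives $(X,R)$ the density $1+t^2X_1X_2Y_1Y_2$ relative to the uniform law. The same observed law arises from the target density $1+t^2X_1X_2$ with indicators that are fair coins. The two explanations disagree about $E(X_1X_2)$.

To generalize the example, fix a law $p^\circ$ of $X$ on a finite space. Fix also a mechanism $\pi^\circ$ that ignores $V$ and takes values in $[1/4,3/4]$. Let $P^\circ$ be the resulting law of $(X,R)$.

A *score for $R_k$* is a function of $R_k$ and its parents other than $V$, with conditional mean zero under $\pi_k^\circ$. A *monomial of degree $d\ge1$* is a product of scores for $d$ distinct indicators.

**Definition 2.** A *masking pair of degree $m$* consists of a function $h(X)$ with $E^\circ h^2>0$ and a finite sum $v$ of monomials of degree at most $m$, such that
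$$E^\circ(h+v\mid X^*,R)=0.$$
The pair *spares $T$* if, for each $t\in T$, every score for $R_t$ used in $v$ vanishes when all indicator parents of $R_t$ equal one.

**Lemma 1.** Suppose a masking pair of degree $m$ spares $T$. Let $\hat p=\mathrm{Unif}[0,1]\otimes p^\circ$, $\hat\pi=\pi^\circ$ and $M=h/\max|h|$. There is $c>0$ such that, for all $n$ and all $\delta,\varepsilon\in(0,1]$, every estimator satisfies
$$\sup E_{p,\pi}|\hat\theta-\theta(p)|\ge c\min(\delta,\varepsilon^m).$$
The supremum is over the union of
$$\{\pi=\hat\pi,\ |dp/d\hat p-1|\le\delta/2\}\quad\text{and}\quad\{p=\hat p,\ |\pi-\hat\pi|\le\varepsilon/8,\ w_t=\hat w_t\ \text{for }t\in T\}.$$

**Lemma 2.**

1. If $\mathcal G_T^\circ$ has a cycle of length $L$, there is a masking pair of degree $L$ that spares $T$, with $p^\circ$ uniform on $\{\pm1\}^K$ and $\pi^\circ\equiv1/2$.
2. If some problematic set is nonempty, there is a masking pair of degree two. If there is a self-censoring edge $X_k\to R_k$, there is one of degree one.
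3. Suppose that, after relabeling, $\mathcal G$ contains $X_1\to R_2,\dots,X_{L-1}\to R_L$ and $X_L\to R_1$. There is a masking pair of degree two if $L=3$, and one of degree three for every $L\ge4$.

The use of a continuous covariate to hide a mixture comes from Robins and Ritov (1997). Part 1 of Lemma 2 draws on parity counterexamples in causal identification (Shpitser and Pearl, 2006) and on the unobserved cell in capture–recapture problems (Link, 2003). Parts 2 and 3 show that the degree need not grow with the length of the cycle.

## 4 Characterization of Double Robustness

Estimators are *uniformly consistent* on a set of laws if the supremum of $E|\hat\theta-\theta|$ over that set tends to zero.

**Theorem 1 (Existence of doubly robust estimators).** For any mDAG, the following are equivalent.

- (a) The collapsed graph $\mathcal G^\circ$ is acyclic.
- (b) Every bounded mean has doubly robust estimating functions for $\eta=p$.
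- (c) For some outcome parameter $\eta$, every bounded mean has doubly robust estimating functions.
- (d) For every $M$, $\hat p$ and $\hat\pi$, some estimator is uniformly consistent on $\{\pi=\hat\pi\}\cup\{p=\hat p\}$.

That (a) implies (b) is classical: discarding everything after the first missing value produces monotone MAR data. The converse implications are new. They show that this reduction accounts for every mDAG in which all means are doubly robust.

When there are cycles, we ask which weights have to be trusted. For $T\subseteq[K]$, define
$$\mathcal U_T=\{\pi=\hat\pi\}\ \cup\ \{p=\hat p,\ w_t=\hat w_t\text{ for all }t\in T\}.$$
In the second set, everything else about the mechanism may be misspecified.

**Theorem 2 (The weights that must be correct).** For any mDAG and any $T$, the following are equivalent.

- (a) $T$ meets every cycle of the selection graph $\mathcal H$.
- (b) For every $M$, $\hat p$ and $\hat\pi$, some bounded $\varphi(O)$ is unbiased for $\theta$ throughout $\mathcal U_T$.
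- (c) For every $M$, $\hat p$ and $\hat\pi$, some estimator is uniformly consistent on $\mathcal U_T$.

If (a) fails, then (b) and (c) already fail with $\hat p$ uniform on $[0,1]\times\{\pm1\}^K$ and $\hat\pi\equiv1/2$.

The estimating function is explicit. Starting from $U_0=[K]$, put
$$C_i=\operatorname{an}(U_i),\qquad U_{i+1}=\mathcal S^x_{C_i\setminus T}.$$
Under (a), $U_d=\emptyset$ for some $d\le K$. Let $\hat E$ denote expectation under $\hat p$. Set $e_{d+1}=M$ and, for $i=d,\dots,0$, define
$$f_i=\frac{\hat E(e_{i+1}\mid V,X_{U_i})}{\hat E(\hat w_{C_i}\mid V,X_{U_i})},\qquad e_i=e_{i+1}-\hat w_{C_i}f_i.$$
The estimating function is
$$\varphi=\sum_{i=0}^dR_{C_i}f_i. \tag{3}$$

**Example 2 (Breaking a cycle).** In Example 1, either weight can be trusted in order to protect the other. With $T=\{1\}$, formula (3) has the form
$$\varphi=\hat E(M\mid V)+R_1f_1(V,X_1)+R_1R_2f_0(V,X).$$
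Although $\hat w_1$ depends on $X_2$, it is never evaluated at a missing value. In the same way, one trusted weight protects all the others on a single cycle of any length made of edges $X_j\to R_k$.

A mean may involve only some of the variables. Only cycles upstream of those variables then matter.

**Corollary 3 (Margins).** Statements (b) and (d) of Theorem 1 each hold for all $M(V,X_A)$ if and only if the ancestors of $A$ in $\mathcal G^\circ$, including $A$, induce an acyclic graph.

## 5 Estimation Procedure

### 5.1 Debiasing the intervention trees

We first state the properties of the trees of Guo and Nabi (2026) that we use. There is a finite rooted tree for each indicator, whose root is labeled by that indicator. Each node $\alpha$ has a label $k=k(\alpha)$. Its children have distinct labels, forming a set $\mathcal T_\alpha\subseteq\operatorname{de}(k)\setminus\{k\}$. Recursively, put
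$$\widetilde{\mathcal S}_\alpha=\mathcal S_k^x\cup\bigcup_{\beta\in\operatorname{ch}(\alpha)}\mathcal S_\beta,\qquad \mathcal S_\alpha^r=\widetilde{\mathcal S}_\alpha\cap\operatorname{pa}(R_k),\qquad \mathcal S_\alpha=\mathcal S_k^x\cup\mathcal S_\alpha^r.$$
Call the forest *valid* if two conditions hold at every node, throughout the model:

- $k\notin\widetilde{\mathcal S}_\alpha$;
- after intervening to set $\mathcal T_\alpha$ to one, $R_k$ is independent of the indicators in $\widetilde{\mathcal S}_\alpha$ given $\operatorname{pa}(R_k)$.

This is the criterion their algorithm checks before declaring the target law identified. Define the observable weight
$$W_\alpha=R_{\widetilde{\mathcal S}_\alpha}\prod_{\beta\in\operatorname{ch}(\alpha)}\frac{R_{k(\beta)}}{\pi_{k(\beta)}}.$$
The product reweights the full law to the post-intervention law, in which $R_k$ keeps its propensity score. Validity therefore gives their estimating equation
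$$E\{W_\alpha(R_k-\pi_k)\mid\operatorname{pa}(R_k)\}=0. \tag{4}$$

The propensity scores are fitted from the leaves upward. We correct the resulting errors in one pass downward, adding an adjustment for each fitted function in the manner of Newey (1994). Join the $K$ trees under a new root $o$, and put $\psi_o=M\prod_kR_k/\pi_k$. For a child $\beta$ of $\alpha$, with label $j$, define
$$g_\beta=\frac{E\{\psi_\alpha\mid\operatorname{pa}(R_j)\}}{E\{W_\beta\mid\operatorname{pa}(R_j)\}},\qquad \psi_\beta=-g_\beta W_\beta\Big(\frac{R_j}{\pi_j}-1\Big). \tag{5}$$
We set $g_\beta=0$ where $R_{\mathcal S^r_\beta}=0$. Finally, let $\varphi=\sum_\alpha\psi_\alpha$.

Both $\psi_\alpha$ and $W_\beta$ contain the factor $R_{\mathcal S_\beta}$. The ratio in (5) is therefore unchanged if both regressions are restricted to rows with $R_{\mathcal S_\beta}=1$. All variables in the regressions are observed on those rows, so no unidentified part of the mechanism is needed.

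**Theorem 4 (Inference with flexible nuisance fits).** Suppose $\mathcal G$ has a valid forest. Then $|g_\beta|\lesssim1$. For each $\beta\ne o$, let $\hat\pi_\beta\in[\sigma,1-\sigma]$ and $|\hat g_\beta|\lesssim1$ be fitted functions of $\operatorname{pa}(R_{k(\beta)})$, and let $\hat\varphi$ be the resulting version of $\varphi$. With norms in $L_2(P)$, put
$$\varepsilon=\max_\beta\|R_{\mathcal S_\beta}(\hat\pi_\beta-\pi_{k(\beta)})\|,\qquad \varepsilon'=\max_\beta\|R_{\mathcal S_\beta}(\hat g_\beta-g_\beta)\|.$$
Then
$$|E\hat\varphi-\theta|\lesssim\varepsilon\varepsilon'+\varepsilon^2. \tag{6}$$
If the fits come from an independent sample, $\varepsilon'=o_P(1)$, and $\varepsilon\varepsilon'+\varepsilon^2=o_P(n^{-1/2})$, then the sample mean $P_n\hat\varphi$ satisfies
$$\sqrt n\,(P_n\hat\varphi-\theta)\rightsquigarrow N(0,\operatorname{Var}\varphi).$$

### 5.2 Minimax rates

The term $\varepsilon^2$ in (6) cannot be offset by accurate regressions. To decide whether another estimator could remove it, we use the structure-agnostic framework of Balakrishnan et al. (2023).

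Given $(\hat p,\hat\pi)$, let $\mathcal B(\delta,\varepsilon)$ consist of the pairs $(p,\pi)$ satisfying
$$\tfrac12\le\frac{dp}{d\hat p}\le2,\qquad \Big\|\frac{dp}{d\hat p}-1\Big\|\le\delta,\qquad \max_{k,r}\|\pi_k(\cdot,r)-\hat\pi_k(\cdot,r)\|\le\varepsilon.$$
Here $r$ ranges over the values of the indicator parents, and norms are in $L_3(\hat p)$. Define
$$\mathfrak R_n(\delta,\varepsilon)=\sup_{M,\hat p,\hat\pi}\ \inf_{\hat\theta}\ \sup_{\mathcal B(\delta,\varepsilon)}E_{p,\pi}|\hat\theta-\theta(p)|,$$
where the outer supremum also ranges over state spaces.

**Theorem 5 (Sharp rates).** Uniformly in $n\ge1$ and $\delta,\varepsilon\in(0,1]$,
$$\mathfrak R_n(\delta,\varepsilon)\asymp\min\{\delta,\ n^{-1/2}+\delta\varepsilon+\varepsilon^m\}$$
in each of the following cases, with the convention $\varepsilon^\infty=0$.

| Graph | $m$ |
|---|---|
| $\mathcal G$ has a self-censoring edge | $1$ |
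| $\mathcal G$ has a valid forest and a nonempty problematic set | $2$ |
| No edges join indicators, and the shortest cycle of $\mathcal G^\circ$ has length 2 or 3 | $2$ |
| No edges join indicators, and the shortest cycle of $\mathcal G^\circ$ has finite length at least 4 | $3$ |
| $\mathcal G^\circ$ is acyclic | $\infty$ |

The term $\delta$ is attained by reporting $\theta(\hat p)$. The other term is attained by an explicit sample mean.

When $\delta\gg n^{-1/2}$, root-$n$ estimation requires $\varepsilon=O(n^{-1/4})$ in the rows with $m=2$. These include all three MNAR graphs in the simulations of Guo and Nabi. In the fourth row the requirement weakens to $\varepsilon=O(n^{-1/6})$, and it weakens no further however long the cycles are.

## 6 Discussion

Identification and robustness have different graphical criteria. Intervention trees identify the target law in many graphs with cycles in $\mathcal G^\circ$, but each such cycle forces the analyst to model some of the mechanism well. The selection graph shows where this is needed, and Theorem 5 shows how well it must be done.

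The negative results are worst-case statements for an unrestricted target law. Those concerning arbitrary estimators allow propensity scores that are rough in a continuous covariate, so smoothness assumptions may permit better rates. The result for arbitrary outcome parameters concerns estimating functions and uses a target law with two support points. It does not exclude robustness statements involving regressions that themselves constrain the mechanism. Theorem 2 takes the trusted weights as given, although fitting them may require auxiliary models.

Theorems 1 and 2 cover all mDAGs, whereas Theorem 5 does not. For any other graph with a valid forest, our proofs give the upper bound with $m=2$ and the lower bound with $m$ equal to the length of the shortest cycle. The exact rates for those graphs remain open, as does the efficient variance.

## Appendix: Proofs

### A.1 Proof of Lemma 1

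**Hiding a mixture in the covariate.** Let $(p_\omega,\pi_\omega)$ be models for $(X,R)$, indexed by a random $\omega$ with finitely many values. Suppose the average of their observed laws equals the observed law of $(p_*,\pi_*)$. For $M=M(X)$, put $\Gamma=|E_\omega\theta(p_\omega)-\theta(p_*)|$.

Let $V$ be uniform, and divide $[0,1]$ into $N$ equal cells. Draw an independent $\omega$ for each cell, and use that model when $V$ lies in the cell. Each realization is Markov to $\mathcal G$, because $V$ is a parent of every indicator. Its value of $\theta$ differs from $E_\omega\theta(p_\omega)$ by at most $N^{-1/2}$ in mean absolute value.

Compare this random model with $(p_*,\pi_*)$, taking $V$ independent and uniform. Conditional on $V_1,\dots,V_n$ lying in distinct cells, the two sample laws agree. Their total variation distance is therefore at most $n^2/N$. By the triangle inequality, the two risks of any estimator sum to at least $\Gamma(1-n^2/N)-N^{-1/2}$. Letting $N\to\infty$ gives
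$$\sup E|\hat\theta-\theta|\ge\Gamma/2 \tag{7}$$
over the models just constructed.

**Realizing a masking pair.** Every monomial has mean zero given $X$, as is seen by summing out indicators in reverse topological order. Hence $E^\circ h=0$. Write $v$ as a sum of $J$ monomials. Let $B\ge1$ bound $|h|$ and the absolute values of all their scores, and put
$$\tau=\min\{\delta/(2B),\ (\varepsilon/(8B))^m\}.$$

Choose one of the monomials uniformly, say $\prod_{k\in A}s_k$. Choose signs $(\omega_k)_{k\in A}$ uniformly subject to $\prod_{k\in A}\omega_k=1$. For each $k\in A$, multiply the conditional law of $R_k$ by
$$1+\tau^{1/|A|}\omega_ks_k.$$
This gives a mechanism within $\varepsilon/8$ of $\pi^\circ$, with the weights in $T$ unchanged. Keep the target law $p^\circ$.

Products of the signs over nonempty proper subsets of $A$ have mean zero. The average full law is therefore $(1+\tau v/J)P^\circ$. By masking, it has the same observed law as $p_*=(1-\tau h/J)p^\circ$ with mechanism $\pi^\circ$. Now apply (7) with $\Gamma=\tau E^\circ h^2/(J\max|h|)$. ∎

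### A.2 Proof of Lemma 2

Indicators not mentioned in a construction are independent fair coins.

**Part 1.** Take a simple cycle of $\mathcal G_T^\circ$. Represent each of its edges by one edge $R_j\to R_k$, or by one edge $X_j\to R_k$ with $k\notin T$. Cutting at the edges of the second kind splits the cycle into disjoint *chains*
$$R_{k_1}\to\dots\to R_{k_\ell},\qquad \ell\ge1.$$
Call $k_1$ the *head* and $k_\ell$ the *end*. Each head lies outside $T$ and has $X_e$ as a parent, where $e$ is the end of the preceding chain.

Let all $X_k$ and $Y_k$ be independent fair signs. For a chain $c$, put $u_c=1-2^\ell\prod_{i\le\ell}(1-R_{k_i})$. Telescoping gives
$$u_c=\sum_{j=1}^\ell2^{j-1}Y_{k_j}\prod_{i<j}(1-R_{k_i})=\sum_{j=1}^\ell(-2)^{j-1}Y_{k_1}\prod_{i=2}^j\{(1-R_{k_{i-1}})Y_{k_i}\}.$$
Each term in the last sum is a monomial that includes a score for the head. Its other scores vanish when the preceding indicator equals one.

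Let $h$ be the product of $X_e$ over all ends, and let $v=-h\prod_cu_c$. Absorb each $X_e$ into the score for the next head. Then $v$ is a sum of monomials of degree at most $L$, and the pair spares $T$.

The function $h+v=h(1-\prod_cu_c)$ vanishes unless some chain is entirely missing. In that case one of the fair signs in $h$ is unobserved, so the conditional mean is zero.

**Part 2.** There is a path $R_{k_1}\to\dots\to R_{k_\ell}=R_e$ with $X_e\to R_{k_1}$. Let $X$ consist of independent fair signs, independent of $R$. Let $Y_{k_1}$ be fair, and let each later indicator on the path equal its predecessor with probability $3/4$.

For $i\ge2$, the function $s_i=2^{i-1}(Y_{k_i}-Y_{k_{i-1}}/2)$ is a score. These scores sum to $2^{\ell-1}Y_e-Y_{k_1}$. Put
$$h=X_e,\qquad v=X_eY_{k_1}\Big(\sum_{i=2}^\ell s_i-2^{\ell-1}\Big).$$
The degree is at most two, and it is one if $\ell=1$. Moreover,
$$h+v=2^{\ell-1}X_eY_{k_1}(Y_e-1).$$
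This vanishes when $R_e=1$ and has conditional mean zero when $R_e=0$.

**Part 3, $L=3$.** Variables outside the cycle are constant. Let $J\in\{0,1\}$ be fair, and let $X_3$ be a sign with
$$P(X_3=1\mid J=1)=1/2,\qquad P(X_3=1\mid J=0)=1/3.$$
Let $X_1$ be a fair sign independent of $(J,X_3)$, and put $X_2=JX_1X_3$. Take $\pi_2^\circ=\pi_3^\circ=1/2$. Take $\pi_1^\circ=1/2$ if $X_3=1$, and $\pi_1^\circ=1/4$ otherwise.

Put $s_k=(R_k-\pi_k^\circ)/(1-\pi_k^\circ)$ and $\gamma=6X_2^2-3=6J-3$. Define
$$h=-X_1X_2=-JX_3,\qquad v=X_3s_1(1-s_3)+\gamma s_3(1-s_2)+(X_1s_2)(X_2s_3).$$
The function $v$ has degree two.

The functions $R_Af(X_A)$ span all functions of the observed data on these three variables. Also $E^\circ\{R_A(h+v)\mid X\}=w_A^\circ\mu_A$, where $\mu_A$ is $h+v$ evaluated at $s_k=\mathbb I(k\in A)$. Explicitly,
$$\mu_\emptyset=\mu_2=-JX_3,\quad \mu_1=\mu_{12}=(1-J)X_3,\quad \mu_3=\mu_{13}=\gamma-JX_3,\quad \mu_{23}=\mu_{123}=0.$$
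It therefore suffices to check that
$$E^\circ(JX_3\mid X_2)=0,\qquad E^\circ\{\pi_1^\circ(1-J)X_3\mid X_1,X_2\}=0,\qquad E^\circ(\gamma-JX_3\mid X_1,X_3)=0.$$
The first identity holds because, given $J=1$, $X_3$ is fair and independent of $X_2$. The second is $\frac13\cdot\frac12-\frac23\cdot\frac14=0$. The third reduces to $\frac14(3-1)-\frac16\cdot3=0$ at $X_3=1$, and to $\frac14(3+1)-\frac13\cdot3=0$ at $X_3=-1$.

**Part 3, $L\ge4$.** Take independent fair signs $Z$ and $\xi_{l,b}$, for $2\le l<b\le L-1$. Make $Z$ a coordinate of each of $X_1,\dots,X_L$. Make $\xi_{l,b}$ a coordinate of $X_{l-1}$ and of $X_b$, and of no other variable. Variables outside the cycle are constant. With $\kappa=1/(4L)$, put
$$\pi_l^\circ=\tfrac12\prod_b(1+\kappa\xi_{l,b})\in[1/4,3/4],\qquad \Lambda_l=\frac{1-R_l}{1-\pi_l^\circ}.$$
Empty products equal one. Each $\Lambda_l-1$ is a score.

For $0\le b<L$, let $Q_b=Z\Lambda_1\cdots\Lambda_b(\Lambda_{b+1}-1)$. Then
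$$Z+\sum_bQ_b=Z\Lambda_1\cdots\Lambda_L.$$
This has conditional mean zero given the observed data, since it vanishes unless every copy of $Z$ is missing. We replace each $Q_b$ by a function $v_b$ of degree at most three with the same conditional mean.

For $b\le2$, take $v_b=Q_b$. For $b\ge3$, take
$$v_b=Z\Lambda_1\Big\{\prod_{l=2}^{b-1}(1-\xi_{l,b}/\kappa)\Big\}\Lambda_b(\Lambda_{b+1}-1).$$
Both $Z$ and the product in braces are functions of $X_b$, so they can be absorbed into the score for $R_{b+1}$. Expanding $\Lambda_1$ and $\Lambda_b$ shows that the degree is at most three.

Now replace $1-\xi_{l,b}/\kappa$ by $\Lambda_l$, successively for $l=2,\dots,b-1$. At step $l$, the other factors do not involve $\xi_{l,b}$, and their product vanishes unless $R_{l-1}=R_b=0$. On those patterns $\xi_{l,b}$ is unobserved. It enters the mechanism only through $\pi^\circ_l$.

Since $(1+\kappa\xi_{l,b})(1-\xi_{l,b}/\kappa)$ has mean zero and $1-\xi_{l,b}/\kappa$ has mean one,
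$$E_{\xi_{l,b}}\big[P^\circ(R_l=r\mid X)(1-\xi_{l,b}/\kappa)\big]=\mathbb I(r=0).$$
The right side also equals $P^\circ(R_l=r\mid X)$ times the value of $\Lambda_l$ at $R_l=r$. Each replacement therefore preserves the conditional mean given the observed data. The final expression is $Q_b$. Thus $h=Z$ and $v=\sum_bv_b$ form a masking pair. ∎

### A.3 Proof of Theorem 2

Sample means show that (b) implies (c). If (a) fails, then (2), Lemma 2(1), and Lemma 1 with $\delta=\varepsilon=1$ bound the risk on $\mathcal U_T$ away from zero. This proves that (c) implies (a), together with the last assertion.

Assume (a). The recursion for $U_i$ is monotone and starts at $[K]$, so $U_{i+1}\subseteq U_i$. If $U_{i+1}=U_i\ne\emptyset$, every vertex of $U_i$ has a walk of positive length to $U_i$ in $\mathcal G_T^\circ$. This produces a cycle, contrary to (2). Hence $U_d=\emptyset$ for some $d\le K$.

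Choose versions of the conditional expectations that lie everywhere between the bounds of their integrands. Take conditioning on $(V,X)$ to be the identity. The denominators defining $f_i$ are then at least $\sigma^K$, so $|\varphi|\lesssim1$. Since $U_i\subseteq C_i$, the function $\varphi$ is observable.

By construction, $\hat E(e_i\mid V,X_{U_i})=0$ for $i\le d$, and $e_0=0$ everywhere. Thus $\sum_i\hat w_{C_i}f_i=M$. Using (1) and $C_d=\emptyset$, we obtain
$$E_{p,\pi}\varphi-\theta(p)=\sum_{i<d}E_p\Big[\Big(\frac{w_{C_i}}{\hat w_{C_i}}-1\Big)(e_{i+1}-e_i)\Big]. \tag{8}$$
This vanishes if $\pi=\hat\pi$.

If the weights in $T$ are correct, the ratio in term $i$ depends only on $(V,X_{U_{i+1}})$. Under $\hat p$, both $e_{i+1}$ and $e_i$ have conditional mean zero given these variables. So (8) also vanishes when $p=\hat p$ and the weights in $T$ are correct. ∎

### A.4 Proof of Theorem 1

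Theorem 2 with $T=\emptyset$ shows that (a), (b) and (d) are equivalent. Clearly (b) implies (c). We suppose that $\mathcal G^\circ$ has a cycle and that (c) holds, and derive a contradiction.

**A finite submodel.** Split the cycle into chains as in A.2. Let $X_e=Z\in\{0,1\}$ for every end $e$, and let $V$ and all other variables in $X$ be constant. Write $p_t$ for the target law with $P(Z=1)=t$. Take $M=Z$, $\hat p=p_{1/2}$ and $\hat\pi\equiv1/2$. Let $\varphi$ be the corresponding doubly robust function.

Give the head of chain $c$ propensity $a_{c,z}$ when its parent $X_e$ on the cycle equals $z$. Give any other chain indicator $R_k$ propensity $b_{k,r}$ when its predecessor equals $r$. Indicators outside the cycle are fair coins. The parameters range over the open interval $(\sigma,1-\sigma)$.

The conditional bias $E(\varphi\mid Z=z)-z$ is a polynomial $F_z(a,b)$, evaluated at $a=(a_{c,z})_c$. It has degree at most one in each variable. These two polynomials have three properties.

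1. Both vanish at the center of the parameter box. This follows from unbiasedness under $(p_t,\hat\pi)$ for every $t$.
2. For all $a,a',b$ in the box, $F_0(a,b)=0$ if and only if $F_1(a',b)=0$. To see this, use $a$ at $z=0$ and $a'$ at $z=1$. Variation independence supplies some $p_t$, with $0<t<1$, at which $\eta$ is correct. Hence $(1-t)F_0(a,b)+tF_1(a',b)=0$.
3. Setting all parameters of the ends to zero turns $F_0-F_1$ into the constant polynomial 1. Only patterns with every end missing then contribute, and on those patterns $O$ does not depend on $z$.

By properties 2 and 3, neither polynomial is zero. By property 1, $F_0$ has an irreducible real factor $q$ vanishing at the center. We show that $q$ involves no variable, which is impossible.

**A divisibility fact.** Suppose a polynomial $F$ has degree at most one in each variable and vanishes at every zero of $q$ in the box. We claim that $q$ divides $F$.

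The polynomial $q$ also has degree at most one in each variable, so its average over the box is its value at the center. It therefore takes both signs. Move one coordinate at a time from a generic positive point to a generic negative point. This gives a strict sign change along some coordinate $u$.

Write $q=q_1u+q_0$ and $F=G_1u+G_0$, with coefficients free of $u$. On an open set of the other coordinates, $q_1\ne0$ and the root $-q_0/q_1$ lies in $(\sigma,1-\sigma)$. Hence $q_1G_0=q_0G_1$ identically, so $q_1F=G_1q$. The irreducible polynomial $q$ involves $u$ and cannot divide $q_1$. It therefore divides $F$.

**Removing the variables.** By property 2, $q$ divides $F_1$. It also divides $F_1(a',b)$ for each fixed $a'$ in the box. Choose $a'$ so that this last polynomial is nonzero. It does not involve $a$, so $q$ involves no parameter of a head.

Now let $R_j\to R_k$ be consecutive in a chain, and suppose $q$ involves no parameter of $R_j$. In $F_0$ and $F_1$, set all parameters of $R_j$ equal to $r\in\{0,1\}$. The resulting polynomials remain divisible by $q$. They do not involve $b_{k,1-r}$, because only patterns with $R_j=r$ contribute. They are not both zero, by property 3 and because $j$ is not an end.

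So $q$ does not involve $b_{k,1-r}$, for either value of $r$. Induction along each chain shows that $q$ is constant, the required contradiction. ∎

### A.5 Proof of Corollary 3

The variables indexed by the ancestors of $A$ in $\mathcal G^\circ$, with their indicators and $V$, form an mDAG model of their own. If its collapsed graph is acyclic, Theorem 1 applies.

Otherwise, let $N$ consist of a cycle and a directed path from it to some $a\in A$. For each $k\in N$, choose one parent $R_j$ or $X_j$ of $R_k$ with $j\in N$. The chosen edges between indicators form a forest, and each root has a parent in $X_N$.

Let $X_k=Z$ for all $k\in N$, where $Z$ is a fair sign. Let the other variables be constant, and take $\pi^\circ\equiv1/2$. Put
$$h=X_a,\qquad v=Z\Big\{\prod_{k\in N}(1-Y_k)-1\Big\}.$$
Then $h+v$ vanishes unless every copy of $Z$ is missing, and its conditional mean is zero.

It remains to show that $Z\prod_{k\in I}Y_k$ is a monomial for each nonempty $I\subseteq N$. Let $I'$ be the ancestral closure of $I$ in the forest, and begin with the scores $Y_k$ for $k\in I'$. For each $j\in I'\setminus I$, multiply the score of one of its children in $I'$ by $Y_j$. Then multiply the score of one root by $Z$. The product is the required function, and Lemma 1 completes the proof. ∎

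### A.6 Proof of Theorem 4

Let $\beta$ have label $j$ and parent $\alpha$. Fix $(V,X)$ and values of the indicator parents of $R_j$ with $R_{\mathcal S^r_\beta}=1$. Consider the pattern that has these parent values and all other indicators equal to one. It has probability at least $\sigma^K$. On it $W_\beta\ge1$, since $\mathcal T_\beta$ contains no parent of $R_j$.

The denominator in (5) is therefore at least $\sigma^K$, and boundedness follows by induction down the tree. Where $R_{\mathcal S_\beta^r}=0$, both $\psi_\alpha$ and $W_\beta$ vanish. So, for every bounded function $f$ of $\operatorname{pa}(R_j)$,
$$E(g_\beta W_\beta f)=E(\psi_\alpha f). \tag{9}$$

Put $\Delta_\beta=\pi_{k(\beta)}/\hat\pi_\beta-1$. Then $\hat\psi_o=\psi_o\prod_{\beta\in\operatorname{ch}(o)}(1+\Delta_\beta)$. For $\alpha\ne o$ with label $k$,
$$\hat\psi_\alpha=-\hat g_\alpha W_\alpha\Big(\frac{R_k}{\pi_k}-1+\frac{R_k}{\pi_k}\Delta_\alpha\Big)\prod_{\beta\in\operatorname{ch}(\alpha)}(1+\Delta_\beta).$$
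Each $\Delta_\beta$ or $\hat g_\beta$ in these expressions is accompanied by the factor $R_{\mathcal S_\beta}$.

Expand in the $\Delta$'s. The term containing none has mean $\theta$ at the root, and mean zero elsewhere by (4). Terms containing at least two have mean $O(\varepsilon^2)$. In terms containing exactly one, replacing $\hat g_\alpha$ by $g_\alpha$ costs $O(\varepsilon\varepsilon')$. Using (4) once more gives
$$E\hat\psi_\alpha=\sum_{\beta\in\operatorname{ch}(\alpha)}E(\psi_\alpha\Delta_\beta)-E(g_\alpha W_\alpha\Delta_\alpha)+O(\varepsilon\varepsilon'+\varepsilon^2).$$
At the root, the term $-E(g_\alpha W_\alpha\Delta_\alpha)$ is replaced by $\theta$. On summing over nodes, the linear terms cancel by (9). This proves (6).

Finally, $\|\hat\varphi-\varphi\|\lesssim\varepsilon+\varepsilon'=o_P(1)$. Chebyshev's inequality, conditional on the fits, gives $(P_n-P)(\hat\varphi-\varphi)=o_P(n^{-1/2})$. Hence
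$$P_n\hat\varphi-\theta=(P_n-P)\varphi+o_P(n^{-1/2}),$$
and the central limit theorem applies. ∎

### A.7 Proof of Theorem 5

**Lower bounds.** It suffices to bound the risk below by constant multiples of $\min(\delta,n^{-1/2})$, $\delta\varepsilon$ and $\min(\delta,\varepsilon^m)$ separately. For finite $m$, the last bound follows from Lemmas 1 and 2.

For the first two, take $p^\circ$ uniform on $\{\pm1\}^K$, $\pi^\circ\equiv1/2$ and $M=X_1$. Compare $p^\circ$ with $(1+tX_1)p^\circ$, where $t=\min(\delta,n^{-1/2})/2$. The Kullback–Leibler divergence between the sample laws is at most $nt^2\le1/4$. Pinsker's inequality and the two-point argument give risk at least $t/4$.

Next, for a fair sign $\omega$, take
$$p_\omega=(1+\omega\delta X_1/2)p^\circ,\qquad \pi_{\omega,1}=1/2+\omega\varepsilon/8.$$
The average full law is $(1+\delta\varepsilon X_1Y_1/8)P^\circ$. It has the same observed law as the target $(1+\delta\varepsilon X_1/8)p^\circ$ with mechanism $\pi^\circ$. By (7), the risk is at least $\delta\varepsilon/16$.

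**Upper bounds.** The estimator $\theta(\hat p)$ has error at most $\delta$. It remains to construct an observable function, bounded by a constant, with bias $O(\delta\varepsilon+\varepsilon^m)$. Its sample mean adds an error of order $n^{-1/2}$.

*Case $m=1$.* The function $MR_{[K]}/\hat w_{[K]}$ has bias $O(\varepsilon)$.

*Case $m=\infty$.* Use (3) with $T=\emptyset$. Each integrand in (8) has mean zero under $\hat p$ and has $L_2(\hat p)$ norm $O(\varepsilon)$. By Cauchy–Schwarz, its mean under $p$ is $O(\delta\varepsilon)$.

*Case $m=2$.* Both rows have valid forests; in the third row, trees with a single node suffice. Compute (5) under the working full law $\hat P$, and use the result as $\hat g_\beta$. Take $\hat\pi_\beta=\hat\pi_{k(\beta)}$.

The ratio $\rho=dP/d\hat P$ is bounded above and away from zero, and $\|\rho-1\|_2\lesssim\delta+\varepsilon$. For bounded $f$ and any $\sigma$-field $\mathcal A$,
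$$E_P(f\mid\mathcal A)-E_{\hat P}(f\mid\mathcal A)=E_{\hat P}\big[(\rho-1)\{f-E_P(f\mid\mathcal A)\}\mid\mathcal A\big].$$
Induction down the tree now gives $\|\hat g_\beta-g_\beta\|_2\lesssim\delta+\varepsilon$. By (6), the bias is $O(\delta\varepsilon+\varepsilon^2)$.

*Case $m=3$.* The indicators are independent given $(V,X)$. Put
$$D_k=R_k/\hat\pi_k-1,\qquad \Delta_k=\pi_k/\hat\pi_k-1,\qquad B_k=\mathcal S_k^x\cup\bigcup_{j\in\mathcal S_k^x}\mathcal S_j^x,\qquad B_{jk}=\mathcal S_j^x\cup\mathcal S_k^x.$$
There are no cycles of length at most three. Hence $k\notin B_k$, and $j\in\mathcal S^x_k$ implies $k\notin B_j$. Define
$$f_k=\frac{\hat E(M\mid V,X_{B_k})}{\hat E(\hat w_{B_k}\mid V,X_{B_k})},\qquad t_k=\hat w_{B_k}f_k,\qquad u_{jk}=M-\mathbb I(j\in B_k)t_k-\mathbb I(k\in B_j)t_j.$$
Set $f_{jk}=0$ if $j$ and $k$ are adjacent in $\mathcal G^\circ$. Otherwise $j,k\notin B_{jk}$, and we set
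$$f_{jk}=\frac{\hat E(u_{jk}\mid V,X_{B_{jk}})}{\hat E(\hat w_{B_{jk}}\mid V,X_{B_{jk}})}.$$
The function
$$\varphi=\frac{MR_{[K]}}{\hat w_{[K]}}-\sum_kD_kR_{B_k}f_k-\sum_{j<k}D_jD_kR_{B_{jk}}f_{jk}$$
is bounded and observable.

Its conditional mean given $(V,X)$ is obtained by replacing $D_k$ with $\Delta_k$ and $R_k$ with $\hat\pi_k(1+\Delta_k)$. This is a multilinear polynomial in the $\Delta$'s, with constant term $M$. Its linear and quadratic terms have mean zero under $\hat p$, for the following reasons.

- The coefficient of $\Delta_k$ is $M-t_k$. This has conditional mean zero given $(V,X_{B_k})$, which determines $\Delta_k$.
- If $j\in\mathcal S_k^x$, the coefficient of $\Delta_j\Delta_k$ is $u_{jk}=M-t_k$. Here $(V,X_{B_k})$ determines both $\Delta_j$ and $\Delta_k$.
- If $j$ and $k$ are nonadjacent, the coefficient is $u_{jk}-\hat w_{B_{jk}}f_{jk}$. This has conditional mean zero given $(V,X_{B_{jk}})$, which again determines both.

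Under $p$, these terms therefore contribute $O(\delta\varepsilon)$. Each remaining nonconstant term contains at least three $\Delta$'s, and contributes $O(\varepsilon^3)$ by Hölder's inequality. ∎
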